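\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{\bf A Short Proof of the Convergence Rate of Smoothed Concordance-Assisted Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed concordance-assisted learning (SMCAL) estimates a sparse linear treatment rule by maximizing a penalized, nonconcave $U$-statistic. For continuous covariates, Fan (2023) bounded its $L_2$ error by $(s_n^2\log d/n)^{1/4}$, where $s_n$ is the sparsity level, $d$ the dimension and $n$ the sample size. We give a short proof of this theorem. We replace the centered criterion by a random linear function, one pair of subjects at a time, and then complete a square. The only probability inequality we quote is the bounded differences inequality. The proof needs no additional assumption, and with a different smoothing parameter it replaces $s_n^2$ by $s_n$. For discrete covariates, we show that Fan's companion theorem needs a stronger symmetry assumption than the one stated, and we prove a corrected version by the same method.
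\end{abstract}

\section{Introduction}

Patients respond differently to the same treatment, and an \emph{individualized treatment rule} uses their features to decide who should receive it. Let $(Y_i,X_i,A_i)$, $1\le i\le n$, be i.i.d., with outcome $Y_i$, features $X_i\in\mathbb R^d$ and treatment $A_i\in\{0,1\}$. Under the usual causal assumptions, the benefit of treatment is the \emph{contrast function} $D(X)=E[Y|X,A=1]-E[Y|X,A=0]$. Suppose that $D(X)=Q(X^T\beta^*)$ for an unknown increasing function $Q$. Then $\beta^*$ maximizes the \emph{concordance function}
\[
C(\beta)=E\{[D(X_1)-D(X_2)]\,\mathbf 1(X_1^T\beta>X_2^T\beta)\}.
\]

\citet{cal} estimated $\beta^*$ by maximizing a sample version of $C$. For large $d$, \citet{scal} used a hinge loss and an $L_1$ penalty. \citet{han} studied rank estimators in which the indicator is smoothed by a distribution function. \citet{fan} applied this smoothing to $C$ and obtained SMCAL. The main theorem of that paper, its Theorem 6, states that for continuous covariates
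\begin{equation}\label{eq:main}
\|\hat\beta-\beta^*\|_2\overset{p}{\lesssim}(s_n^2\log d/n)^{1/4}.
\end{equation}
Its proof bounds the gradient of the sample criterion and a sparse eigenvalue of the matrix of pairwise differences. It then controls a ratio process on a net, with separate radial and angular estimates. Finally it applies Theorem 4.8 of \citet{han}, invoking local convexity of the sample loss.

Other methods are available for problems of this kind. \citet{rejchel} treated $L_1$-penalized $U$-processes with a convex loss by combining the averaging device of \citet{hoeffding}, symmetrization, and the contraction principle of \citet{lt}; see also \citet{clv}. For nonconvex losses, \citet{vdg} followed symmetrization and contraction by a deviation inequality and peeling. \citet{fhlz} analyzed unsmoothed rank estimators through maximal inequalities for Vapnik--Chervonenkis classes.

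Our proof of \eqref{eq:main} is simpler in three respects. First, a single calculation with an independent copy of a maximizer does the work of both symmetrization and contraction. Second, we subtract a multiple of the squared $L_1$ distance before taking the supremum. This treats all supports and all radii together, so no net, entropy bound, peeling, cone condition or convexity is needed. Third, the smoothing bias comes from one Taylor expansion of a distribution function.

These steps build on known ideas. Lemma \ref{lem:compare} is a variant of the contraction principle with an arbitrary additive term, a form found in \citet{mz}, and we follow the usual term-by-term replacement. Localization by a negative quadratic term is the offset method of \citet{lrs}. Lemma \ref{lem:bias} is proved by the standard bias calculation of kernel smoothing. The split into approximation and stochastic errors, and the derivation of Theorem \ref{thm:approx}, follow \citet{han} and \citet{fan}.

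Section \ref{sec:methods} defines the estimator. Section \ref{sec:rates} states the results for continuous and discrete covariates, and Section \ref{sec:conc} concludes. All proofs are in the supplementary Section \ref{sec:proofs}. The proof of \eqref{eq:main} consists of Lemma \ref{lem:compare} and Section \ref{ssec:proofcts}.

\section{Methods}\label{sec:methods}

\subsection{The Model Set-up}

We work in the setting of \citet{fan}, with $n,d\ge2$ and $\beta_1^*=1$. Given the propensity score $\pi$ and a baseline function $\mu$, put
\[
w_i=\frac{\{Y_i-\mu(X_i)\}\{A_i-\pi(X_i)\}}{\pi(X_i)\{1-\pi(X_i)\}}.
\]
As in Fan's proofs, $\pi$ and $\mu$ are treated as fixed. Thus the pairs $(X_i,w_i)$ are i.i.d.\ and $E[w_i|X_i]=D(X_i)$. With $F(u)=1/(1+e^{-u})$ and $\alpha_n>0$, define
\[
\hat C_n(\beta)=\frac1{n(n-1)}\sum_{i\ne j}(w_i-w_j)F(\alpha_n(X_i-X_j)^T\beta),
\qquad C_n(\beta)=E\hat C_n(\beta).
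\]

\subsection{The Estimator}

For a radius $r>0$ and a sparsity level $s_n$, let
\[
\mathcal B=\{\beta:\beta_1=1,\ \|\beta-\beta^*\|_2\le r\},\qquad
\mathcal H=\{\beta\in\mathcal B:\|\beta\|_0\le s_n\}.
\]
Let $\beta_n^*$ maximize $C_n$ over $\mathcal B$. The SMCAL estimator $\hat\beta$ is any minimizer over $\mathcal H$ of
\[
l_n(\beta)=-\hat C_n(\beta)+\lambda_n\|\beta\|_1,\qquad\lambda_n\ge0.
\]
Since $F(u)+F(-u)=1$, this loss differs from Fan's only by a term free of $\beta$. Our $r$, $\beta_n^*$ and $\hat\beta$ are Fan's $r(\gamma)$, $\beta^*_{r(\gamma),\alpha_n}$ and $\hat\beta_{r(\gamma),\alpha_n}$.

\section{Convergence Rates of the Estimated Coefficients}\label{sec:rates}

We write $U_n\overset{p}{\lesssim}u_n$ if for every $K\ge1$ there is a constant $c_K$ such that $U_n\le c_Ku_n$ with probability at least $1-d^{-K}$, for all large $n$. This implies $U_n=O_p(u_n)$ whether or not $d$ grows. If $d\to\infty$, the bound holds with probability tending to one. Assumptions keep the labels they have in \citet{fan}.

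\subsection{Continuous Cases}\label{ssec:cts}

\begin{assumption}\label{asm:cts}
There are positive constants $M_2,M_3,M_4,\kappa$ such that:
\begin{itemize}
\item[(A2)] For each $\beta\in\mathcal B$, $X_1^T\beta$ has a density whose derivative is at most $M_3$ in absolute value.
\item[(A3)] $C(\beta^*)-C(\beta)\ge\kappa\|\beta-\beta^*\|_2^2$ for all $\beta\in\mathcal B$.
\item[(A4)] $|w_i|\le M_2$.
\item[(A5)] $\|X_i\|_\infty\le M_4$.
\item[(A6)] $\|\beta_n^*\|_0\le s_n$.
\end{itemize}
\end{assumption}

Assumption \ref{asm:cts} is in force throughout Section \ref{ssec:cts}.

\begin{remark}
Fan's (A3) requires the eigenvalues of $-\nabla^2C(\beta^*)$, in the last $d-1$ coordinates, to lie in $[c_3,c_4]$ with $c_3>0$. Taylor's theorem at the maximizer $\beta^*$ then gives quadratic growth on a small ball. The radius $r(\gamma)$ is chosen, in the proof of Theorem 2 there, so that our (A3) holds with $\kappa=\gamma_1c_3$. We have therefore only recorded the property that defines $r$. Fan's (A1), on the smoothness and boundedness of $Q$, is not needed.
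\end{remark}

\subsubsection{Approximation Error}

Put $a_n=\pi^2M_2M_3/(3\alpha_n^2)$. Smoothing changes the concordance function by at most this amount.

\begin{lemma}\label{lem:bias}
$|C_n(\beta)-C(\beta)|\le a_n$ for all $\beta\in\mathcal B$.
\end{lemma}

Hence $C_n$ inherits the curvature of $C$, up to an additive error.

\begin{theorem}[Approximation Error Rate]\label{thm:approx}
For all $\beta\in\mathcal B$,
\[
\kappa\|\beta-\beta^*\|_2^2\le C_n(\beta_n^*)-C_n(\beta)+2a_n.
\]
In particular, $\|\beta_n^*-\beta^*\|_2^2\le2a_n/\kappa\lesssim\alpha_n^{-2}$.
\end{theorem}

\subsubsection{Stochastic Error}

Put
\[
Z=\hat C_n-C_n,\qquad m=\lfloor n/2\rfloor,\qquad
\sigma_n^2=2M_2^2M_4^2\alpha_n^2\log(2ed)/m.
\]
The next lemma is all we need to know about the sample. It uses only (A4) and (A5).

\begin{lemma}\label{lem:noise}
Fix $b\in\mathbb R^d$ and $t,\tau>0$. With probability at least $1-e^{-\tau}$,
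\[
Z(\beta)-Z(b)\le t\|\beta-b\|_1^2+\sigma_n^2/t+6M_2\sqrt{\tau/n}
\qquad\text{for all }\beta\in\mathbb R^d.
\]
The same statement holds for $-Z$.
\end{lemma}

When $t$ is a small multiple of $\kappa/s_n$, the curvature absorbs the quadratic term.

\begin{theorem}[Stochastic Error Rate]\label{thm:stoch}
For each $\tau>0$, with probability at least $1-e^{-\tau}$,
\begin{equation}\label{eq:stoch}
\frac\kappa4\|\hat\beta-\beta_n^*\|_2^2\le4a_n+\frac{4s_n}{\kappa}(4\sigma_n^2+\lambda_n^2)+6M_2\sqrt{\tau/n}.
\end{equation}
In particular, if $\lambda_n\lesssim\alpha_n\sqrt{\log d/n}$, then
$\|\hat\beta-\beta_n^*\|_2^2\overset{p}{\lesssim}\alpha_n^{-2}+\alpha_n^2s_n\log d/n$.
\end{theorem}

Adding the two errors gives the main theorem.

\begin{theorem}[Overall Error Rate]\label{thm:overall}
Let $\lambda_n\lesssim\alpha_n\sqrt{\log d/n}$.
\begin{itemize}
\item[(i)] If $\alpha_n\asymp\{n/(s_n^2\log d)\}^{1/4}$, then $\|\hat\beta-\beta^*\|_2\overset{p}{\lesssim}(s_n^2\log d/n)^{1/4}$.
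\item[(ii)] If $\alpha_n\asymp\{n/(s_n\log d)\}^{1/4}$, then $\|\hat\beta-\beta^*\|_2\overset{p}{\lesssim}(s_n\log d/n)^{1/4}$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) is Theorem 6 of \citet{fan}, whose proof takes $\lambda_n\asymp\alpha_n\sqrt{\log d/n}$ and also requires $\lambda_n\ge2\|\nabla\hat C_n(\beta_n^*)\|_\infty$. We need no lower bound on $\lambda_n$. The event on which we prove \eqref{eq:stoch} does not involve $\lambda_n$, so the penalty may also depend on the data.
\end{remark}

\subsection{Discrete Cases}\label{ssec:disc}

Let $S$ be the support of $\beta^*$, suppose that $s=|S|\le s_n$, and write $v=X_1-X_2$. In this subsection $X_{1,S}$ has a finitely supported mass function $p$, the index $X_1^T\beta^*$ is not constant, and $Q$ is strictly increasing. Call a pair $(x,x')$ of support points \emph{ordered} if $(x-x')^T\beta_S^*>0$. Following \citet{fan}, take minima over ordered pairs to define
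\[
\varepsilon=\min\,(x-x')^T\beta_S^*,\qquad
\delta=F(-\varepsilon)\min\,[Q(x^T\beta_S^*)-Q(x'^T\beta_S^*)]\,p(x)p(x'),
\]
and use the tuning parameters
\[
\lambda_n=\frac{\delta}{3r\sqrt s},\qquad\alpha_n=\max\{1,\varepsilon^{-1}\log(3c/\delta)\}.
\]
Here $c$ is a constant for which $C(\beta^*)-C_n(\beta^*)\le ce^{-\varepsilon\alpha_n}$. The value $c=2C(\beta^*)$ will do.

\begin{assumption}\label{asm:disc}
Conditions (A4) and (A5) hold, together with:
\begin{itemize}
\item[(B1)] For some matrix $\mathcal M$, the law of $v_{S^c}-\mathcal Mv_{S\setminus1}$ given $v_S$ is symmetric about $0$.
\end{itemize}
\end{assumption}

Under Assumption \ref{asm:disc} and $s^3\log d/n\to0$, Theorem 7 of \citet{fan} asserts that with high probability $(x-x')^T\hat\beta_S>\varepsilon/\alpha_n$ for all ordered pairs, and $\|\hat\beta_{S^c}\|_1\lesssim(s^3\log d/n)^{1/2}$. Examples \ref{ex:one} and \ref{ex:two} in Section \ref{ssec:proofdisc} show that this is false as stated. It becomes true under the following stronger condition, which holds when $X_{1,S^c}$ is independent of $X_{1,S}$:
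\begin{itemize}
\item[(B1$'$)] The law of $v_{S^c}$ given $(X_{1,S},X_{2,S})$ is symmetric about $0$.
\end{itemize}
Define $\Pi\beta\in\mathbb R^S$ by $(\Pi\beta)_1=\beta_1$ and $(\Pi\beta)_{S\setminus1}=\beta_{S\setminus1}+\mathcal M^T\beta_{S^c}$. Under (B1$'$) we take $\mathcal M=0$, so that $\Pi\beta=\beta_S$.

\begin{theorem}[Error Rate in Discrete Cases]\label{thm:disc}
Let Assumption \ref{asm:disc} hold, and let $\tau>0$ satisfy
\[
\omega:=2r\sigma_n\sqrt{2s_n}+6M_2\sqrt{\tau/n}<\delta/3.
\]
Then, with probability at least $1-2e^{-\tau}$:
\begin{itemize}
\item[(i)] $(x-x')^T\Pi\hat\beta>\varepsilon/\alpha_n$ for every ordered pair;
\item[(ii)] if (B1$'$) holds, $\|\hat\beta_{S^c}\|_1\le6r\sqrt s\,\omega/\delta$.
\end{itemize}
\end{theorem}

\begin{remark}
Fan's proof takes $s_n=s$ and treats $r,c,\varepsilon,\delta$ as constants. With these conventions, $s\log d/n\to0$ suffices, and (ii) gives $\|\hat\beta_{S^c}\|_1\overset{p}{\lesssim}(s^2\log d/n)^{1/2}$.
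\end{remark}

\section{Conclusions}\label{sec:conc}

The $L_2$ rate of SMCAL follows from the curvature of $C$, a Taylor bound on the smoothing bias, and a comparison of the noise with a linear function. The same comparison gives a corrected theorem for discrete covariates. As in \citet{fan}, the results concern the minimizer over $\mathcal H$, and do not say whether a particular algorithm finds it. We do not claim that the exponent $1/4$ is optimal.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}\label{sec:proofs}

We use the bounded differences inequality \citep{mcd}: if $W$ is a function of $N$ independent variables, and changing any one of them changes $W$ by at most $\ell$, then
\begin{equation}\label{eq:bd}
P(W-EW>y)\le\exp\{-2y^2/(N\ell^2)\}\qquad(y>0).
\end{equation}
We begin with the comparison behind Lemma \ref{lem:noise}.

\begin{lemma}\label{lem:compare}
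Let $\mathcal T\subset\mathbb R^d$ be finite. Let $(f_k,V_k)$, $1\le k\le m$, be independent pairs, each consisting of a bounded random function on $\mathcal T$ and a bounded random vector. Suppose that $V_k$ and $-V_k$ have the same law, and that
\[
|f_k(\beta)-f_k(\beta')|\le|V_k^T(\beta-\beta')|\qquad(\beta,\beta'\in\mathcal T).
\]
Write $\bar f_k(\beta)=Ef_k(\beta)$. Then, for every $g:\mathcal T\to\mathbb R$,
\[
E\max_{\beta\in\mathcal T}\Big\{g(\beta)+\sum_k(f_k-\bar f_k)(\beta)\Big\}
\le E\max_{\beta\in\mathcal T}\Big\{g(\beta)+2\sum_kV_k^T\beta\Big\}.
\]
\end{lemma}

\begin{proof}
First let $m=1$ and drop the index. Let $B$ maximize $g+f-\bar f$, with ties broken by a fixed ordering of $\mathcal T$. Let $B'$ be a copy of $B$ independent of $(f,V)$. Then $Eg(B)=Eg(B')$ and $E\bar f(B)=E\bar f(B')=Ef(B')$. So the left side equals
\begin{align*}
E[g(B)+f(B)-f(B')]
&\le\tfrac12E\big[g(B)+g(B')+2|V^T(B-B')|\big]\\
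&\le\tfrac12E\Big[\max_{\beta\in\mathcal T}\{g(\beta)+2V^T\beta\}+\max_{\beta\in\mathcal T}\{g(\beta)-2V^T\beta\}\Big].
\end{align*}
For the last step, insert $B$ in one maximum and $B'$ in the other, according to the sign of $V^T(B-B')$. The two maxima have the same law, which proves the case $m=1$.

For general $m$, replace $(f_k-\bar f_k)(\beta)$ by $2V_k^T\beta$ for $k=1,\dots,m$ in turn. At each step, condition on the other pairs, include their terms in $g$, and apply the case $m=1$.
\end{proof}

\subsection{Proofs of Section \ref{ssec:cts}}\label{ssec:proofcts}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
Let $G$ be the distribution function of $U=X_1^T\beta$, so that $|G''|\le M_3$. Let $\eta$ be independent of the data, with the logistic distribution function $F$. It has mean $0$ and variance $\pi^2/3$. Exchanging $X_1$ and $X_2$ in the terms containing $D(X_2)$, and then integrating over $X_2$, gives
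\[
C(\beta)=E[D(X_1)\{2G(U)-1\}],\qquad
C_n(\beta)=E[D(X_1)\{2G(U-\eta/\alpha_n)-1\}].
\]
Expand $G$ about $U$. The linear term has mean zero, and $|D(X_1)|\le M_2$ by (A4). Hence $|C_n(\beta)-C(\beta)|\le M_2M_3E\eta^2/\alpha_n^2=a_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
By (A3) and Lemma \ref{lem:bias}, $\kappa\|\beta-\beta^*\|_2^2\le C_n(\beta^*)-C_n(\beta)+2a_n$. Also $C_n(\beta^*)\le C_n(\beta_n^*)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Put $g(\beta)=-t\|\beta-b\|_1^2$ and $R=\sup_\beta\{g(\beta)+Z(\beta)-Z(b)\}$. We first show that $ER\le\sigma_n^2/t$. For $1\le k\le m$ let
\[
f_k(\beta)=\frac{w_{2k-1}-w_{2k}}{m}F(\alpha_n(X_{2k-1}-X_{2k})^T\beta),\qquad
V_k=\frac{M_2\alpha_n}{2m}(X_{2k-1}-X_{2k}),
\]
and let $\xi=2\sum_kV_k$. These pairs satisfy the hypotheses of Lemma \ref{lem:compare}, because $0\le F'\le1/4$ and the difference of two i.i.d.\ vectors is symmetric.

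Averaging $\sum_k(f_k-\bar f_k)$ over all orderings of the sample gives $Z$, and a maximum of averages is at most the average of the maxima. Since $EZ(b)=0$ and $E\xi=0$, Lemma \ref{lem:compare} shows that for every finite $\mathcal T$ containing $b$,
\[
E\max_{\beta\in\mathcal T}\{g(\beta)+Z(\beta)-Z(b)\}
\le E\max_{\beta\in\mathcal T}\{\xi^T(\beta-b)-t\|\beta-b\|_1^2\}
\le\frac{E\|\xi\|_\infty^2}{4t}.
\]
Let $\mathcal T$ increase to a countable dense set. By continuity and monotone convergence, the left side tends to $ER$. Each coordinate of $\xi$ is a sum of $m$ independent centered terms bounded by $2M_2M_4\alpha_n/m$. With $\nu=8M_2^2M_4^2\alpha_n^2/m$, inequality \eqref{eq:bd} and a union bound give
\[
E\|\xi\|_\infty^2\le\int_0^\infty\min\{1,2de^{-u/\nu}\}\,du=\nu\log(2ed)=4\sigma_n^2.
\]
Thus $ER\le\sigma_n^2/t$.

Finally, $\hat C_n(\beta)-\hat C_n(b)$ is an average of $n(n-1)$ terms in $[-2M_2,2M_2]$, and each subject appears in $2(n-1)$ of them. Changing one subject therefore changes $R$ by at most $8M_2/n$. By \eqref{eq:bd}, $P(R>ER+6M_2\sqrt{\tau/n})\le e^{-\tau}$. For $-Z$, replace every $w_i$ by $-w_i$.
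\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stoch}]
Let $h=\hat\beta-\beta_n^*$. By (A6), $\beta_n^*\in\mathcal H$, so $l_n(\hat\beta)\le l_n(\beta_n^*)$ and $\|h\|_1^2\le2s_n\|h\|_2^2$. Apply Theorem \ref{thm:approx} to $\hat\beta$ and to $\beta_n^*$. On the event of Lemma \ref{lem:noise} with $b=\beta_n^*$, we get
\begin{align*}
\frac\kappa2\|h\|_2^2
&\le\kappa\|\hat\beta-\beta^*\|_2^2+\kappa\|\beta_n^*-\beta^*\|_2^2
\le4a_n+C_n(\beta_n^*)-C_n(\hat\beta)\\
&\le4a_n+Z(\hat\beta)-Z(\beta_n^*)+\lambda_n\|h\|_1\\
&\le4a_n+2t\|h\|_1^2+\frac{4\sigma_n^2+\lambda_n^2}{4t}+6M_2\sqrt{\tau/n}.
\end{align*}
Take $t=\kappa/(16s_n)$. Then $2t\|h\|_1^2\le\frac\kappa4\|h\|_2^2$, which proves \eqref{eq:stoch}. For the rate, take $\tau=K\log d$ and use $2\sqrt{\log d/n}\le\alpha_n^{-2}+\alpha_n^2\log d/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:overall}]
Theorems \ref{thm:approx} and \ref{thm:stoch} give $\|\hat\beta-\beta^*\|_2^2\overset{p}{\lesssim}\alpha_n^{-2}+\alpha_n^2s_n\log d/n$. For both choices of $\alpha_n$, the right side is of order $\alpha_n^{-2}$.
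\end{proof}

\subsection{Proofs of Section \ref{ssec:disc}}\label{ssec:proofdisc}

The population estimates below follow the argument of \citet{fan}. Lemma \ref{lem:noise} supplies the stochastic part.

\begin{proof}[Proof of Theorem \ref{thm:disc}]
Let $\Delta=(D(X_1)-D(X_2))_+$, which is positive exactly when $(X_{1,S},X_{2,S})$ is ordered. Then $C(\beta^*)=E\Delta$, and exchanging $X_1$ and $X_2$ gives
\begin{equation}\label{eq:excess}
\mathcal E(\beta):=C(\beta^*)-C_n(\beta)=2E[\Delta F(-\alpha_nv^T\beta)].
\end{equation}
Since $F(-u)\le e^{-u}$, the value $c=2C(\beta^*)$ is admissible. The choice of $\alpha_n$ gives $\mathcal E(\beta^*)\le\delta/3$.

On $\mathcal H$ we have $\|\beta-\beta^*\|_1\le r\sqrt{2s_n}$. Apply Lemma \ref{lem:noise} to $Z$ and $-Z$ with $b=\beta^*$ and $t=\sigma_n/(r\sqrt{2s_n})$. With probability at least $1-2e^{-\tau}$,
\begin{equation}\label{eq:unif}
\sup_{\beta\in\mathcal H}|Z(\beta)-Z(\beta^*)|\le\omega.
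\end{equation}
We work on this event.

(i) We have $l_n(\hat\beta)\le l_n(\beta^*)$ and $\|\beta^*\|_1-\|\hat\beta\|_1\le\|(\beta^*-\hat\beta)_S\|_1\le r\sqrt s$. Hence
\[
\mathcal E(\hat\beta)\le\mathcal E(\beta^*)+\omega+\lambda_nr\sqrt s<\delta.
\]
Now fix any $\beta$ such that $u^T\Pi\beta\le\varepsilon/\alpha_n$, where $u$ is the difference of an ordered pair. By (B1), the law of $v^T\beta$ given $v_S=u$ is symmetric about $u^T\Pi\beta$. So $\alpha_nv^T\beta\le\varepsilon$ with conditional probability at least $1/2$. Among the ordered pairs with difference $u$, let $(x,x')$ have the smallest value of $\Delta$. Since $P(v_S=u)\ge p(x)p(x')$, \eqref{eq:excess} gives
\[
\mathcal E(\beta)\ge[Q(x^T\beta_S^*)-Q(x'^T\beta_S^*)]\,F(-\varepsilon)\,p(x)p(x')\ge\delta.
\]
Thus $\hat\beta$ is not such a $\beta$.

(ii) Fix $\beta\in\mathcal H$ satisfying the inequalities in (i), and let $\beta^\circ\in\mathcal H$ be obtained by setting $\beta_{S^c}$ to zero. Condition on an ordered value of $(X_{1,S},X_{2,S})$. Then $\Delta$ and $a=\alpha_nv^T\beta^\circ>0$ are fixed, while $y=\alpha_nv^T(\beta-\beta^\circ)$ is symmetric by (B1$'$). Because
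\[
F(-a-y)+F(-a+y)=1-\frac{\sinh a}{\cosh a+\cosh y}\ge2F(-a),
\]
\eqref{eq:excess} gives $C_n(\beta)\le C_n(\beta^\circ)$. By (i) this applies to $\hat\beta$. Now $l_n(\hat\beta)\le l_n(\hat\beta^\circ)$ and \eqref{eq:unif} yield
\[
\lambda_n\|\hat\beta_{S^c}\|_1\le\hat C_n(\hat\beta)-\hat C_n(\hat\beta^\circ)\le Z(\hat\beta)-Z(\hat\beta^\circ)\le2\omega.\qedhere
\]
\end{proof}

Condition (B1$'$) strengthens (B1) in two ways: it sets $\mathcal M=0$, and it conditions on both subjects instead of their difference. The next two examples show that neither change alone repairs Theorem 7 of \citet{fan}. In both we take $w_i=D(X_i)$, which arises from $\pi=1/2$, $\mu=0$ and $Y=(A-1/2)D(X)$.

\begin{example}\label{ex:one}
Let $X=(U,U',2U')^T$, where $U$ and $U'$ are independent and uniform on $\{0,1\}$. Take $\beta^*=(1,r/2,0)^T$, $Q(u)=u$ and $s_n\in\{2,3\}$. Then (B1) holds with $\mathcal M=2$ under either conditioning, because the residual is zero.

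Suppose that $\hat\beta_2\ne0$ and $|\hat\beta_3|\le r/10$. The vector $\beta'=(1,0,\hat\beta_3+\hat\beta_2/2)^T$ gives the same scores as $\hat\beta$ and has a smaller $L_1$ norm. It lies in $\mathcal H$, since $|\hat\beta_2|\le3r/2$ gives $\|\beta'-\beta^*\|_2^2\le(0.5^2+0.85^2)r^2<r^2$. This contradicts the definition of $\hat\beta$. So for every sample and every $\lambda_n>0$, either $\|\hat\beta_{S^c}\|_1>r/10$ or $\hat\beta_2=0$. In the latter case $(x-x')^T\hat\beta_S=0$ for the ordered pair $x=(0,1)^T$, $x'=(0,0)^T$. The two asserted conclusions therefore cannot both hold.
\end{example}

\begin{example}\label{ex:two}
Let $X=(U,LU^2)^T$, where $U$ is uniform on $\{-1,0,1\}$ and $L>0$. Take $\beta^*=(1,0)^T$ and $s_n=2$, and let $Q$ take the values $0,1,3$ at $-1,0,1$. For two subjects, the map $(U_1,U_2)\mapsto(-U_2,-U_1)$ preserves the joint law, fixes $v_1$ and changes the sign of $v_2$. So (B1) holds with no $\mathcal M$ term.

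By \eqref{eq:excess}, the derivative of $C_n$ in $\beta_2$ at $\beta^*$ is $\frac29L\alpha_nF'(\alpha_n)$. The tuning parameters depend on neither $L$ nor $n$, so we can fix $L$ for which this derivative exceeds $\lambda_n$. The continuous function $-C_n(\beta)+\lambda_n\|\beta\|_1$ then does not depend on $n$ and is not minimized over $\mathcal H$ at $\beta_2=0$. By \eqref{eq:unif}, $l_n+Z(\beta^*)$ converges to it uniformly on $\mathcal H$ in probability. Hence $|\hat\beta_2|=\|\hat\beta_{S^c}\|_1$ exceeds a positive constant with probability tending to one.
\end{example}

\end{document}
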